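# Global Escape over a Simplex: Exponential Savings for Support Blocks with Bounded Spread and Low-Rank Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ be a local maximizer of a quadratic form over the standard simplex in $\mathbb R^n$, with $k$ positive co-ordinates. Bomze (1997) reduced the question whether $x$ is global to $km$ problems in $n-m$ variables, where $m$ is the size of a block on which the form is convex. If these problems are solved by enumerating supports, the support of $x$ contributes a factor $2^k$ to the work. We lower this factor to $3\cdot 2^{(1-\delta)k}$, where $\delta=1/(1000\,\kappa(r+1))$. For a strict local maximizer, $\kappa$ is an integer bound on the condition number of the Hessian along the face of $x$, after any diagonal scaling. The number $r$ counts the convex blocks covering the other indices, and can be replaced with one plus the rank of their coupling to the support. The saving is exponential if $\kappa$ and $r$ are bounded, and vanishes once $\kappa(r+1)$ is of order $k$. For rational data the procedure is exact and deterministic, and needs polynomial space. It finds all strict local maximizers, of which there can be $2^{(k-1)/2}$ even for $\kappa=r=2$.

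**Key words:** Standard quadratic optimization, block pivoting, global optimality, linear complementarity, exact exponential algorithms.

## 1. Introduction

Given a symmetric $n\times n$ matrix $A$, we study the problem

$$z'Az\to\max!\quad\text{subject to } z\in\Delta^n=\{z\in\mathbb R^n_+:e'z=1\}. \tag{1.1}$$

A prime marks transposition, $e$ is a vector of ones, $o$ is a zero vector, and $\|\cdot\|$ is the Euclidean norm. We put $\mathcal V=\{1,\dots,n\}$, write $\#S$ for the size of a set $S$, and let $\sigma(z)=\{i:z_i\ne0\}$ be the support of $z$. Subvectors and principal submatrices are denoted by $z_S$ and $A_S$. The relation $G\preceq H$ means that $H-G$ is positive semidefinite.

Problem (1.1) is NP-hard even if the objective has only one convex direction, as Chen and Xia [4] have shown. For a fixed number of convex directions, approximate solutions can be found in time polynomial in the input length and the inverse accuracy [14]. Exact methods with a worst-case guarantee work with supports. This is true of the clique algorithm of Scozzari and Tardella [12], of Dickinson's copositivity certificate [6], and of the quantum search in [3]. In general they must allow for $2^n$ supports, up to polynomial factors.

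The escape theorem of Bomze [1, Theorem 7] exploits two blocks of indices. One is the support $S$ of a known local solution, with $\#S=k$. The other is a set $T$ of size $m$ on which the objective is convex. The theorem removes $m-1$ indices of $T$, but only one index of $S$. Enumerating the supports in its $km$ subproblems takes up to $km\,2^{n-m}$ steps. By an observation in [12], $(m+1)2^{n-m}$ steps suffice. In either count, each index of $S$ costs essentially a factor of two.

Here we eliminate all of $S$ at a lower cost. Suppose that the other indices are partitioned into convex blocks of sizes $m_1,\dots,m_p$, where single indices are allowed as blocks. Theorem 7 decides global optimality, and returns a global solution, by means of at most

$$3\cdot2^{(1-\delta)k}\prod_{j=1}^p(m_j+1),\qquad \delta=\frac1{1000\,\kappa(r+1)},$$

linear systems, each found in polynomial time for rational data. If $S$ is the support of a strict local solution, then $r\le p$, and $\kappa$ is any integer bounding the condition number of $-A_S$ on $e^\perp$. Section 2 gives the general definitions, which allow for diagonal scaling and degenerate faces.

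The hypothesis involving $\kappa$ concerns one known face only. The rows of $A$ outside $S$ may be of any magnitude. The better solutions need not be separated, strictly complementary or well conditioned.

For bounded $\kappa$ and $r$, the factor $2^k$ thus becomes $O(c^k)$ with $c<2$. We know of no published bound of this kind. The saving remains superpolynomial in $k$ as long as $\kappa(r+1)=o(k/\log k)$. We do not obtain a bound $c^n$ with $c<2$ for all instances of (1.1), and we claim nothing new for the maximum clique problem.

Section 2 recalls the known escape step and introduces the parameters. Section 3 contains the main new argument: a few convex programs yield weights that point to the indices entering a solution. Section 4 combines these weights with a covering of the subsets of $S$, and states the main theorem and the algorithm. The plan of combining a covering with a fast extension step is borrowed from Dantsin et al. [5] and Fomin et al. [7]. Section 5 deals with the number of strict local solutions.

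## 2. Escape Steps and Regular Points

The result to be improved reads as follows, in terms of faces of the simplex.

THEOREM 1 (Bomze [1, Theorem 7]). *Let $x$ be a local solution of (1.1) with support $S$. Let $T\subseteq\mathcal V\setminus S$ be a nonempty set such that $A_T$ is positive semidefinite on $e^\perp$. Then $x$ is a global solution if and only if, for all $i\in S$ and $s\in T$, no point of $\Delta^n$ supported in $(\mathcal V\setminus(T\cup\{i\}))\cup\{s\}$ has an objective value above $x'Ax$.*

Call a nonempty set $F\subseteq\mathcal V$ *concave* if $w'Aw<0$ for all $w\ne o$ with $e'w=0$ and $\sigma(w)\subseteq F$. Nonempty subsets of concave sets are concave. For concave $F$, the objective has a unique maximizer $z^F$ on $\{z:e'z=1,\ \sigma(z)\subseteq F\}$. It is found from the linear system which requires $(Az)_i$ to be the same for all $i\in F$.

A point $z\in\Delta^n$ is *regular* if $\sigma(z)$ is concave and

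$$(Az)_i\le z'Az\quad\text{for all } i\in\mathcal V,\quad\text{with equality for } i\in\sigma(z). \tag{2.1}$$

In this case $z=z^{\sigma(z)}$. A set $T$ is a *convex block* if $a_{ss}+a_{tt}\ge2a_{st}$ for all $s,t\in T$. This requires less than Theorem 1 does. The following facts are known [12].

LEMMA 2. *Every strict local solution of (1.1) is regular, and so is at least one global solution. A concave set contains at most one index from any convex block.*

*Proof.* A local solution $z$ satisfies (2.1), and $w'Aw\le0$ whenever $e'w=0$ and $\sigma(w)\subseteq\sigma(z)$. If $w'Aw=0$ for some such $w\ne o$, the objective is constant on the line through $z$ with direction $w$. Then $z$ is not strict, and the line contains a feasible point with the same value and smaller support. Hence strict local solutions are regular, as are global solutions of minimal support. For the last assertion, take for $w$ the difference of two standard basis vectors. □

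From now on we fix a partition

$$\mathcal V=S\cup T_1\cup\dots\cup T_p,\qquad \#S=k\ge1,\quad \#T_j=m_j,\quad p\ge0, \tag{2.2}$$

where the $T_j$ are convex blocks. Let $\kappa\ge1$ and $\rho\ge0$ be integers. We say that $S$ has *type* $(\kappa,\rho)$ if there are a diagonal matrix $\Lambda$ with positive diagonal, and a positive semidefinite matrix $D$ of rank at most $\rho$, such that

$$\|\Lambda w\|^2\le w'(D-A_S)w\le\kappa\|\Lambda w\|^2\quad\text{for all } w\in\mathbb R^S\text{ with } e'w=0. \tag{2.3}$$

We refer to $\kappa$ as the *spread*.

To interpret (2.3), let $\theta_1\le\dots\le\theta_{k-1}$ be the eigenvalues of $-A_S$ on $e^\perp$, and suppose that $\theta_{\rho+1}>0$. Then $S$ has type $(\kappa,\rho)$ for every integer $\kappa\ge\theta_{k-1}/\theta_{\rho+1}$. Indeed, take $\Lambda^2=\theta_{\rho+1}I$, and let $D$ raise the first $\rho$ eigenvalues to $\theta_{\rho+1}$. By Lemma 2, the support of a strict local solution admits $\rho=0$. Every set has type $(1,k-1)$, since $D$ may raise all eigenvalues to a common positive level.

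Let $A_{\mathcal V\setminus S,S}$ be the submatrix of $A$ with rows outside $S$ and columns in $S$, and put

$$r=\rho+\min\{p,\ 1+\operatorname{rank}A_{\mathcal V\setminus S,S}\},\qquad K=8\kappa(r+1). \tag{2.4}$$

By *rational data* we mean that $A$, $D$, $\Lambda$, $\kappa$ and the partition (2.2) are given as input, with rational entries. For $\rho=0$ and scalar $\Lambda$, bisection with definiteness tests provides such data, with $\kappa$ within a constant factor of $\theta_{k-1}/\theta_1$.

Finally, split $S$ into two halves. Let $S_1$ consist of $\lceil k/2\rceil$ indices with the smallest diagonal entries of $\Lambda$, and put $S_2=S\setminus S_1$.

## 3. From Block Pivoting to Weights on the Entering Indices

Block pivoting will lead to a linear complementarity problem whose matrix is a low-rank modification of a matrix with bounded spread. Such a problem can have exponentially many solutions. However, those which satisfy a second-order condition all meet a single system of weights, whose total does not depend on the dimension.

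LEMMA 3. *Let $M=G-E$, where $G$ and $E$ are symmetric, $E$ is positive semidefinite of rank at most $r$, and $\Omega^2\preceq G\preceq\lambda\Omega^2$ for a diagonal matrix $\Omega$ with positive diagonal. For every vector $q$ there is a vector $\pi\ge o$ with $e'\pi\le2\lambda(r+1)$ such that $\sum_{i\in\sigma(v)}\pi_i\ge1$ for all $v\ne o$ satisfying*

$$v\ge o,\qquad Mv+q\ge o,\qquad v'(Mv+q)=0,\qquad v'Mv\ge0. \tag{3.1}$$

*If $G,E,\Omega,\lambda,q$ are rational, then $\pi$ can be computed in polynomial time.*

*Proof.* Replacing $v$ with $\Omega v$ and transforming $G,E,q$ accordingly, we may assume $\Omega=I$. Consider the polyhedral cone

$$\Gamma=\{u\ge o:\ q'u\le0,\ \ Mu+\beta q\ge o\text{ for some }\beta\ge0\}.$$

It contains every solution $v$ of (3.1), because $q'v=-v'Mv\le0$. Any $u\in\Gamma$ satisfies $u'Mu\ge-\beta q'u\ge0$. Therefore

$$u'Eu\le u'Gu\le\lambda\|u\|^2\quad\text{for all } u\in\Gamma. \tag{3.2}$$

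The Cauchy–Schwarz inequality, applied to $G$ and to $E$, now gives

$$u'Mw\le2\lambda\|u\|\,\|w\|\quad\text{for all } u,w\in\Gamma. \tag{3.3}$$

Let $\Pi$ be the Euclidean projection onto $\Gamma$. As for any closed convex cone [11], we have

$$c'u\le\Pi(c)'u\quad\text{for all } u\in\Gamma,\qquad c'\Pi(c)=\|\Pi(c)\|^2. \tag{3.4}$$

Below, $v\ne o$ is any solution of (3.1), and $Z=\sigma(v)$. None of the projections will depend on $v$.

First we bound $v'Ev$. Write $E=\sum_j\alpha_jc_jc_j'$ with at most $r$ terms and all $\alpha_j>0$, and put $g_j^\pm=\Pi(\pm c_j)$. By (3.4) and (3.2),

$$\alpha_j\|g_j^\pm\|^4=\alpha_j(c_j'g_j^\pm)^2\le(g_j^\pm)'Eg_j^\pm\le\lambda\|g_j^\pm\|^2,$$

so that $\alpha_j\|g_j^\pm\|^2\le\lambda$. Hence the weights

$$\pi_i^{(1)}=\sum_j\alpha_j\left[(g_j^+)_i^2+(g_j^-)_i^2\right]$$

add up to at most $2\lambda r$. Moreover, (3.4) implies $|c_j'v|\le\max\{v'g_j^+,v'g_j^-\}$. The Cauchy–Schwarz inequality on the co-ordinates in $Z$ then yields

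$$v'Ev\le\|v\|^2\sum_{i\in Z}\pi_i^{(1)}. \tag{3.5}$$

Next we bound $v'Mv$. Put $g=\Pi(-q)$, so that $v'Mv=-q'v\le g'v$. If $g=o$, then $v'Mv\le0$, and we set $\pi^{(2)}=o$. Otherwise put $h=\Pi(Mg)$ and

$$\pi_i^{(2)}=\frac1{\|g\|^2}\left(\lambda g_i^2+\frac{h_i^2}{4\lambda}\right).$$

By (3.4) and (3.3) we have $\|h\|^2=h'Mg\le2\lambda\|h\|\,\|g\|$. Thus these weights add up to at most $2\lambda$. Since $g\ge o$ and $Mv+q\ge o$, relation (3.4) gives

$$\|g\|^2=-q'g\le g'Mv\le h'v.$$

Using this and $g'v\ge0$, we obtain

$$v'Mv\le\frac{(g'v)(h'v)}{\|g\|^2}\le\|v\|^2\,\frac{\|g_Z\|\,\|h_Z\|}{\|g\|^2}\le\|v\|^2\sum_{i\in Z}\pi_i^{(2)}. \tag{3.6}$$

Now put $\pi=\pi^{(1)}+\pi^{(2)}$. From (3.5) and (3.6),

$$\|v\|^2\le v'Gv=v'Ev+v'Mv\le\|v\|^2\sum_{i\in Z}\pi_i,$$

which is the asserted inequality.

In the rational case, symmetric Gaussian elimination gives rational $\alpha_j$ and $c_j$. Each of the at most $2r+2$ projections is a convex quadratic program in $(u,\beta)$, which can be solved exactly in polynomial time [10]. □

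We apply this after pivoting on a set $F$ of indices which are taken to belong to the support. The set $R$ below holds the undecided indices.

LEMMA 4. *Let $F$ be concave with $\#(F\cap S_1)\ge\frac13\#S_1$, and let $R\subseteq S_2\setminus F$ be nonempty. There are weights $\pi_i\ge0$, $i\in R$, with total at most $K$, such that*

$$\sum_{i\in\sigma(z)\setminus F}\pi_i\ge1$$

*for every regular $z$ with $F\subsetneq\sigma(z)\subseteq F\cup R$. For rational data they can be computed in polynomial time.*

*Proof.* Put $B=-A$. For $v\in\mathbb R^R$, consider the vectors $w$ with

$$e'w=0,\qquad \sigma(w)\subseteq F\cup R,\qquad w_R=v. \tag{3.7}$$

As $F$ is concave, exactly one of them minimizes $w'Bw$. It is the one for which $Bw$ is constant on $F$. It depends linearly on $v$, and we call it $Wv$. Define $M=W'BW$ and $q=W'Bz^F$.

Let $z$ be as in the assertion, and put $v=z_R\ne o$. Both $Bz$ and $Bz^F$ are constant on $F$, whence $z-z^F=Wv$ and $Mv+q=W'Bz$. The column of $W$ belonging to $i\in R$ is the $i$-th standard basis vector plus a vector supported in $F$ with sum $-1$. So (2.1) gives

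$$(Mv+q)_i=z'Az-(Az)_i\ge0,$$

with equality if $v_i>0$. Furthermore, $v'Mv=(z-z^F)'B(z-z^F)\ge0$, because $\sigma(z)$ is concave. Hence $v$ solves (3.1).

It remains to decompose $M$. Put $\bar B=D+B_S$. Among the vectors satisfying (3.7) which are supported in $S$, let $\bar Wv$ be the minimizer of $w'\bar Bw$. Here vectors in $\mathbb R^S$ are identified with their extensions by zeros. By (2.3) the minimizer is unique, and it is linear in $v$. Define $G=\bar W'\bar B\bar W$. Then (2.3) implies $v'Gv\ge\|\Lambda_Rv\|^2$.

For an upper bound, put $C=F\cap S_1$. Take the vector $w$ which equals $v$ on $R$, equals $-e'v/\#C$ on $C$, and vanishes elsewhere. No diagonal entry of $\Lambda_C$ exceeds a diagonal entry of $\Lambda_R$, and $\#R\le\#S_1\le3\#C$. Consequently

$$v'Gv\le\kappa\|\Lambda w\|^2\le\kappa\Bigl(1+\frac{\#R}{\#C}\Bigr)\|\Lambda_Rv\|^2\le4\kappa\|\Lambda_Rv\|^2.$$

Since $\bar Wv$ satisfies (3.7) and $D$ is positive semidefinite, $E=G-M$ is positive semidefinite as well. To bound its rank, write $w=\bar Wv$. On $F\cap S$, the vector $\bar Bw$ has a constant value $\tau(v)$, which is linear in $v$. Suppose that

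$$Dw=o\qquad\text{and}\qquad(Bw)_i=\tau(v)\quad\text{for all } i\in F\setminus S. \tag{3.8}$$

Then $Bw$ is constant on $F$, so $w=Wv$ and $v'Gv=w'Bw=v'Mv$. This means $Ev=o$.

By Lemma 2 we have $\#(F\setminus S)\le p$. So (3.8) imposes at most $\rho+p$ independent linear conditions on $v$. It also follows from the conditions $Dw=o$, $\tau(v)=0$ and $A_{\mathcal V\setminus S,S}\,w=o$. Hence $\operatorname{rank}E\le r$ by (2.4).

Lemma 3 now applies with $\Omega=\Lambda_R$ and $\lambda=4\kappa$. Its input is obtained from the original data by solving linear systems. □

Ordinarily, one would find $d$ entering indices by trying all $d$-element subsets of $R$. The weights make the number of trials independent of $\#R$.

THEOREM 5. *Let $F_0\subseteq\mathcal V$ satisfy $\#(F_0\cap S_1)\ge\frac13\#S_1$, let $R_0\subseteq S_2\setminus F_0$, and let $d\ge0$ be an integer. There is a list of at most $(3K)^d$ sets which contains the support of every regular $z$ with*

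$$F_0\subseteq\sigma(z)\subseteq F_0\cup R_0\qquad\text{and}\qquad\#(\sigma(z)\setminus F_0)\le d.$$

*For rational data, the list can be generated in time $(3K)^d$ times a polynomial in $Kd$ and the input length, and in space polynomial in these two quantities.*

*Proof.* Consider the binary words of length $Kd$ with at most $d$ ones. Their number is

$$\sum_{i=0}^d\binom{Kd}i\le K^d\Bigl(1+\frac1K\Bigr)^{Kd}\le(3K)^d.$$

We decode each word into at most one set. Start with $F=F_0$ and $R=R_0$. While the unread part of the word contains a one, do the following.

(a) Compute the weights of Lemma 4. Number the elements of $R$ as $i_1,i_2,\dots$ by decreasing weight, breaking ties by index.

(b) Read the shortest nonempty initial piece of the unread part whose length $t$ is at most $K$ times its number of ones.

(c) Add to $F$ those of $i_1,\dots,i_t$ whose positions in this piece carry a one. Delete all of $i_1,\dots,i_t$ from $R$.

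Discard the word if a step is impossible, that is, if $F$ is not concave, $R$ is empty, no such piece exists, or $t>\#R$. Otherwise, put the final $F$ on the list. The bounds on time and space follow from Lemma 4.

Given $z$ as in the assertion, we build a word for $\sigma(z)$ piece by piece, maintaining $F\subseteq\sigma(z)\subseteq F\cup R$. Suppose that $Z=\sigma(z)\setminus F$ is nonempty. Then $F$ is concave and $R$ is nonempty, so step (a) is possible. Let $\omega_t$ be the weight of $i_t$, put $\omega_{\#R+1}=0$, and define

$$c_t=K\,\#(Z\cap\{i_1,\dots,i_t\})-t.$$

Summation by parts and Lemma 4 give

$$\sum_{t=1}^{\#R}(\omega_t-\omega_{t+1})\,c_t=K\sum_{i\in Z}\pi_i-\sum_{i\in R}\pi_i\ge0.$$

The coefficients $\omega_t-\omega_{t+1}$ are non-negative, and their sum $\omega_1$ is positive. Hence $c_t\ge0$ for some $t\ge1$.

Take the least such $t$, and append the indicator word of $Z$ in $(i_1,\dots,i_t)$. Step (b) reads exactly this piece. Step (c) enlarges $F$ and preserves the two inclusions. When $F=\sigma(z)$ is reached, we have written at most $d$ ones, and hence at most $Kd$ symbols. Padding with zeros completes the word. □

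## 4. Parity Checks Yield Good Pivots; The Algorithm

Theorem 5 recovers a missing index at the price $3K$. We now show that leaving an index out of the pivot set can save more than that. The construction uses the parity checks of Hamming [8]. Let $b$ be the power of two with $12K\le b<24K$, and put $\nu=\lfloor k/(2b)\rfloor$.

LEMMA 6. *There is an explicit collection of triples $(Y,R,d)$, with disjoint sets $Y,R\subseteq S_2$ and $0\le d\le\nu$, which has the following properties.*

(i) *Every $X\subseteq S_2$ satisfies $Y\subseteq X\subseteq Y\cup R$ and $\#(X\setminus Y)=d$ for some triple.*

(ii) *The sum of $(3K)^d$ over all triples is at most $2^{\#S_2}(3/4)^\nu$.*

*Proof.* Divide $S_2$ into $\nu$ groups of size $b$ and a remainder. Label the elements of each group bijectively by the binary vectors of length $\log_2b$. The *check* of a subset of a group is the sum of its labels modulo two. Exactly $2^b/b$ subsets have check zero.

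Call a subset *reducible* if it contains the element labelled by its check. Deleting that element leaves a subset with check zero. Since $b\ge4$, the whole group has check zero. So a subset and its complement in the group have the same check, and exactly one of the two is reducible. Hence $2^{b-1}$ subsets are not reducible.

To form a triple, choose any subset of the remainder, and take one of two options in each group. Either choose a subset which is not reducible, or choose a subset with check zero and declare the group *open*. Let $Y$ be the union of the chosen subsets. Let $R$ consist of the unchosen elements of the open groups, and let $d$ be the number of open groups.

For (i), open precisely the groups in which $X$ is reducible, and leave out there the element labelled by the check. The sum in (ii) equals

$$2^{\#S_2-\nu b}\Bigl(2^{b-1}+3K\,\frac{2^b}b\Bigr)^\nu\le2^{\#S_2}\Bigl(\frac34\Bigr)^\nu.\qquad\square$$

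These results combine into the following criterion.

THEOREM 7. *In the partition (2.2), let $T_1,\dots,T_p$ be convex blocks, and let $S$ have type $(\kappa,\rho)$. Define $r$ by (2.4), and put*

$$\delta=\frac1{1000\,\kappa(r+1)},\qquad N=3\cdot2^{(1-\delta)k}\prod_{j=1}^p(m_j+1).$$

*Then there is a list $\mathcal F$ of at most $N$ concave sets which contains the support of every regular point. A point $x\in\Delta^n$ is a global solution of (1.1) if and only if*

$$(z^F)'Az^F\le x'Ax\quad\text{for all } F\in\mathcal F\text{ with } z^F\ge o. \tag{4.1}$$

*Any $z^F$ violating (4.1) is a strictly improving feasible point, and the best feasible $z^F$ is a global solution. For rational data, a deterministic algorithm generates and tests the list in time $N$ times a polynomial in the input length, using polynomial space.*

*Proof.* Let $J$ run through the $\prod_j(m_j+1)$ subsets of $\mathcal V\setminus S$ which contain at most one index from each block. Let $C$ run through all subsets of $S_1$.

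If $\#C<\frac13\#S_1$, list $J\cup C\cup X$ for all $X\subseteq S_2$. Otherwise, for each triple $(Y,R,d)$ of Lemma 6, append the list of Theorem 5 for $F_0=J\cup C\cup Y$ and $R_0=R$. Delete all listed sets which are not concave. By Lemma 2, Lemma 6(i) and Theorem 5, the support of every regular point remains.

Now fix $J$ and count. The binary entropy of $1/3$ is below $0.92$. So the first case contributes at most

$$2^{0.92\,\#S_1}\,2^{\#S_2}\le2^{0.96k}\le2^{(1-\delta)k}$$

sets. By Lemma 6(ii), the second case contributes at most $2^k(3/4)^\nu$ sets. We have $\nu>k/(2b)-1$, $2b<384\,\kappa(r+1)$ and $\log_2(4/3)>0.41$. Therefore

$$2^k(3/4)^\nu\le\tfrac43\,2^{(1-\delta)k}.$$

Summing over both cases and all $J$ gives the bound $N$.

Every $z^F\ge o$ is feasible. By Lemma 2, one of these points is a global solution. This proves the criterion (4.1) and the statements following it.

Finally, all words used have length $Kd\le k$. The sets $J$ and $C$, the triples and the words can be generated by nested loops, with polynomial overhead and without being stored. Each test involves a definiteness check and one linear system. □

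Under the hypotheses of Theorem 1, take $T$ as one block, and let each of the other $n-k-m$ indices outside $S$ be a block of its own. If $S$ has type $(\kappa,\rho)$, then

$$N=3(m+1)\,2^{\,n-m-\delta k}\qquad\text{with}\qquad\delta\ge\frac1{1000\,\kappa\,(\rho+n-k-m+2)}.$$

This is to be compared with the counts $km\,2^{n-m}$ and $(m+1)2^{n-m}$ in Section 1. Further convex blocks, or a coupling of low rank, increase $\delta$. In particular, a coupling of bounded rank keeps $\delta$ bounded away from zero for bounded $\kappa$ and $\rho$, however many indices lie outside $S$.

The resulting escape procedure has four steps. It does not call a local solver after the first one.

1. Take the support $S$ of the current solution $x$, or any other set of known type. Partition the remaining indices into convex blocks, and determine $K$, $b$, $S_1$ and $S_2$.
2. Cycle over all $J$ and $C$ as in the proof of Theorem 7. If $\#C<\frac13\#S_1$, generate all extensions by subsets of $S_2$. Otherwise decode the words of Theorem 5 for each triple of Lemma 6.
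3. For each concave set $F$ generated, compute $z^F$. If $z^F$ is feasible and improves on $x$, replace $x$ with $z^F$, keeping the partition unchanged.
4. When the cycle ends, $x$ is a global solution.

One case was already known to be easier. If $S$ is the support of a local solution $x$, then $(x'Ax)ee'-A$ is positive semidefinite on $\mathbb R^S$. Its principal submatrix on $S\cup\{s\}$ therefore has at most one negative eigenvalue, and copositivity of such matrices is decidable in polynomial time [9], [4, Lemma 2]. This settles global optimality of $x$ for $p=1$. Theorem 7 applies to every $p$. Its constants have not been optimized, and it is meant as a worst-case guarantee.

## 5. Application: The Number of Strict Local Solutions

Supports of strict local solutions form an antichain. Hence there are at most $\binom n{\lfloor n/2\rfloor}$ such solutions; see [2], which also gives exponential lower bounds. If there are few convex directions and the spread is bounded, Theorem 7 improves on this by an exponential factor.

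THEOREM 8. *Let $\theta_1\le\dots\le\theta_{n-1}$ be the eigenvalues of $-A$ on $e^\perp$. Suppose that $\theta_{\rho+1}>0$, and let $\kappa\ge\theta_{n-1}/\theta_{\rho+1}$ be an integer. Then (1.1) has at most $3\cdot2^{(1-\delta)n}$ strict local solutions, where $\delta=1/(1000\,\kappa(\rho+1))$. No condition on $\theta_1,\dots,\theta_\rho$ is needed.*

*Proof.* Apply Theorem 7 with $S=\mathcal V$ and $p=0$. Strict local solutions are regular by Lemma 2, and a regular point is determined by its support. □

The list in Theorem 7 cannot be made subexponential, even in the setting of Theorem 1. The example below also shows that bounded spread on the known face does not prevent the other solutions from being nearly degenerate. It uses the familiar doubling effect of iterated tent maps; see, e.g., [13].

THEOREM 9. *For every $\ell\ge1$ there is an instance of (1.1) with $n=2\ell+3$ and the following properties. It has a strict local solution $x$ which is not global, and whose support has size $k=2\ell+1$ and type $(2,0)$. It has exactly $2^\ell$ global solutions. Each of them is strict, and has a positive co-ordinate smaller than $32^{1-\ell}$.*

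*Proof.* Call the co-ordinates $y_0,y_1^+,y_1^-,\dots,y_\ell^+,y_\ell^-,s,t$, and let $S$ index the $y$-co-ordinates. With $\varepsilon=1/32$, define the linear forms

$$\zeta_1=t-s,\qquad \zeta_{i+1}=2\varepsilon(y_i^++y_i^-)-\varepsilon^is\quad(1\le i\le\ell).$$

For a parameter $\gamma>0$, let $-A$ be the matrix of the quadratic form

$$\Phi=y_0^2+2\gamma y_0(s+t)+\zeta_{\ell+1}^2+\sum_{i=1}^\ell\left[(y_i^+-y_i^--\zeta_i)^2+2y_i^+y_i^-\right].$$

Setting $s=t=0$ and expanding, we find $-A_S=I+H$, where the absolute row sums of $H$ are at most $8\varepsilon+8\varepsilon^2<0.26$. The eigenvalues of $-A_S$ thus lie in $[0.74,1.26]$. So $S$ has type $(2,0)$, with $\Lambda=\frac56I$.

The Neumann series shows that all entries of $(I+H)^{-1}e$ are positive. Hence $x=z^S$ is feasible with support $S$, and $x'Ax<0$. Neither $x$ nor $x'Ax$ depends on $\gamma$. For large $\gamma$, the inequality in (2.1) is strict at the two indices outside $S$, because the co-ordinate $y_0$ of $x$ is positive. Then $x$ is a strict local solution.

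On $\mathbb R^n_+$ we have $\Phi\ge0$. Equality holds if and only if $y_0=0$, $\zeta_{\ell+1}=0$ and $y_i^\pm=\max\{\pm\zeta_i,0\}$ for all $i$. These conditions lead to the backward recursion

$$|\zeta_i|=\frac{\zeta_{i+1}+\varepsilon^is}{2\varepsilon}\qquad(i=\ell,\dots,1).$$

If $s=0$, all co-ordinates vanish. If $s>0$, induction gives $0<|\zeta_i|<\varepsilon^{i-1}s$ for every choice of the signs of $\zeta_\ell,\dots,\zeta_1$. In particular $t=s+\zeta_1>0$.

So each of the $2^\ell$ sign patterns yields exactly one zero of $\Phi$ in $\Delta^n$. These zeros are the global solutions, and they are strict because there are only finitely many. Each has the positive co-ordinate $|\zeta_\ell|<\varepsilon^{\ell-1}$. □

Here $\kappa=2$, and two single-index blocks give $r=2$. For these parameters, the worst-case length of a list containing all regular supports therefore lies between $2^{(k-1)/2}$ and a constant multiple of $2^{(1-1/6000)k}$. Our argument does not decide whether a base below two can be attained without a bound on $\kappa$ or on $r$.
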